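# Hardness of the Rectilinear TSP on Slanted Lines and a Dichotomy for All Norms in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cambazard and Catusse compute a shortest rectilinear tour through $n$ points on $h$ horizontal lines in time $O(nh7^h)$. We determine for which norms such a fixed-parameter algorithm can exist. Their algorithm applies whenever the unit ball is a parallelogram with a horizontal diagonal. We prove that no other norm admits one, unless FPT = W[$t$] for all $t$. In particular, the rectilinear TSP itself becomes W[$t$]-hard for every $t$ when the $h$ parallel lines have any fixed nonzero rational slope. Assuming the Primal Pathwidth SETH, none of the hard cases can be solved in time $F(h)\,n^{o(h)}$. For the rectilinear metric this matches Rote's algorithm up to a constant factor in the exponent.

## 1 Introduction

Fix a norm on the plane and let $P$ be a set of $n$ rational points lying on at most $h$ horizontal lines. We study the Traveling Salesman Problem (TSP) on $P$ with parameter $h$. For the $l_1$ norm, Cambazard and Catusse [3] solve it in time $O(nh7^h)$. We call a norm **aligned** if its unit ball is a parallelogram with a horizontal diagonal. Equivalently, it is a multiple of $|x-sy|+\mu|y|$ for some real $s$ and some $\mu>0$. An aligned norm becomes $l_1$ under a linear map that keeps horizontal lines horizontal, so the algorithm of [3] applies to it.

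We show that it extends no further. For a norm that is not aligned, a running time $F(h)\,n^{O(1)}$ would imply FPT = W[$t$] for all $t$. A running time $F(h)\,n^{o(h)}$ would refute the Primal Pathwidth SETH. Both statements hold even for tours within a factor $1+1/n$ of optimal, and they require neither smoothness nor strict convexity. Since tilting the lines amounts to changing the norm, they apply to the rectilinear TSP on parallel lines of any fixed nonzero rational slope, however small. They also apply to horizontal lines in the maximum, hexagonal and octilinear metrics, and in every $l_p$ with $p>1$.

The source of hardness is a path that zigzags between horizontal lines. When the norm is not aligned, a locally shortest zigzag can drift sideways by an amount proportional to its vertical travel. This drift adds up the choices made along the path, so a constant number of lines can carry an integer counter. Most of the work lies in forcing a shortest tour to follow such zigzags, which may be arbitrarily steep or flat, depending on the norm.

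We first review the known algorithms. Cutler [4] solved the Euclidean case of three parallel lines. Rote [14] gave an algorithm running in time $O(n^h)$ for fixed $h$, which also works in the $l_1$ metric (see [3, Section 1]). Deineko and Woeginger [5] allow additional points on the convex hull. Alkema et al. [1] obtain fixed-parameter algorithms for a different parameter, the width of a strip containing a sparse point set. The algorithm of [3] generalizes the warehouse algorithm of Ratliff and Rosenthal [13]. We know of no earlier lower bound in terms of $h$ for the rectilinear metric on slanted lines, and of no classification of the norms.

The classical NP-hardness proofs [8, 12] use a number of lines that grows with the input. They work for $l_1$ with horizontal lines, so they cannot separate the two sides of our dichotomy. Our proof does borrow several ideas. Certifying tours by touching discs is the necklace condition studied by Edelsbrunner, Rote and Welzl [6]. Our ladder is a variant of the exclusive-or gadget of Garey, Johnson and Tarjan [7]. Encoding a sum by small displacements that incur a convex penalty appears in the work of Rubinstein, Thomas and Wormald [15] on Euclidean Steiner trees.

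The Primal Pathwidth SETH (pw-SETH) is due to Lampis [10]. It states that for no $\varepsilon>0$ can 3-SAT be solved in time $(2-\varepsilon)^{\mathrm{pw}}|\Phi|^{O(1)}$, given a path decomposition of width $\mathrm{pw}$ of the primal graph of the formula $\Phi$. We do not use the Exponential Time Hypothesis, of which a refutation has been announced [11].

Section 2 builds a packing of discs whose Hamiltonian cycles encode sign vectors. Section 3 turns it into a TSP instance that checks linear equations, and proves the dichotomy. Section 4 compares the result with the known algorithms, and Section 5 concludes.

## 2 A periodic packing for norms that are not aligned

Until Section 3.4, the norm is fixed and not aligned. We put $e=(1,0)$ and scale the norm so that $\|e\|=1$. All constants depend only on the norm.

A **disc** is a closed ball of the norm. We name it by its centre $s$ and write $r_s$ for its radius. Two discs **touch** if $\|s-s'\|=r_s+r_{s'}$. A **packing** is a finite family of discs in which any two touch or are disjoint. Its **contact graph** joins the touching pairs.

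### 2.1 Directions.

The following lemma is the only place where we use that the norm is not aligned.

**Lemma 1.** *There are a unit vector $u$ pointing upwards, a unit vector $v$ pointing downwards, linear forms $f,g$ and constants $p,\gamma>0$ such that:*

*(a) $e$ is a combination of $u$ and $v$ with positive coefficients;*

*(b) $|f|,|g|\le\|\cdot\|$, $f(u)=g(v)=1$ and $f(e)=g(e)=p$;*

*(c) for $|\tau|\le\gamma$, both $\|u+\tau e\|$ and $\|v+\tau e\|$ are at least $1+p\tau+\gamma\tau^2$;*

*(d) $|f(v)|<1$ and $|g(u)|<1$.*

*Proof.* Let $\varphi(s)=\|(s,1)\|$ and, for $-1<p<1$, let $q(p)=\min_s(\varphi(s)-ps)$. The minimum exists because $\varphi(s)\ge|s|-\varphi(0)$. The function $q$ is concave, so it has a second-order Taylor expansion almost everywhere. Call $p$ *regular* if $q$ has one at both $p$ and $-p$.

Let $p$ be regular and let $s_p$ attain the minimum. From $q(p+\theta)\le q(p)-\theta s_p$ we get $s_p=-q'(p)$. Thus $s_p$ is nondecreasing in $p$, and for some $C>0$ we have $q(p+\theta)\ge q(p)-\theta s_p-C\theta^2$ for small $\theta$. Therefore
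$$\varphi(s_p+\tau)\ge q(p+\theta)+(p+\theta)(s_p+\tau)\ge\varphi(s_p)+p\tau+\theta\tau-C\theta^2 .$$
Taking $\theta=\tau/(2C)$ gives, for small $\tau$,
$$\varphi(s_p+\tau)\ge\varphi(s_p)+p\tau+\tau^2/(4C).\tag{1}$$

Suppose that $s_p=s_{-p}$ for all regular $p$. By monotonicity all these numbers equal one number $s^*$. Then $\varphi(s^*+\tau)\ge\varphi(s^*)+p|\tau|$ for all $\tau$ and all regular $p>0$. Letting $p\to1$ and using the triangle inequality gives $\varphi(s^*+\tau)=\varphi(s^*)+|\tau|$. The norm is then aligned, a contradiction.

So fix a regular $p>0$ with $s_p>s_{-p}$, and put
$$U=(s_p,1),\quad V=(-s_{-p},-1),\quad f(x,y)=px+q(p)y,\quad g(x,y)=px-q(-p)y .$$
Let $u=U/\|U\|$ and $v=V/\|V\|$. We have
$$U+V=\Delta e\qquad\text{with }\Delta=s_p-s_{-p}>0,\tag{2}$$
which gives (a). The convex function $\|\cdot\|-f$ is nonnegative on the upper half-plane and vanishes at $U$, so it is nonnegative everywhere. The same argument applies to $g$ at $V$, which gives (b). Statement (c) follows from (1) at $p$ and at $-p$.

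Finally, if $f(\pm v)=1$, then $f$ equals the norm on the cone spanned by $u$ and $\pm v$. This cone contains $u+\tau e$ for small $\tau$ of one sign, contradicting (c). The argument for $g$ is the same. $\square$

### 2.2 Gadgets.

A **wire** of a packing is a simple polygonal arc joining the centres of two disjoint discs. It meets each of these two discs in a single radius, has no corner in them, and meets no other disc. Corners may have a straight angle. A **plan** is a packing together with pairwise disjoint wires.

Each gadget below has a left and a right **lead**. A lead is a part of a wire, running from a disc of the gadget to a point called a **junction**.

Let $z=(u-v)/\|u-v\|$, and call the line $\mathbb Rz$ the **axis**. Let $\chi$ be the linear form with $\chi(u)=\chi(v)=1$. It vanishes on the axis, and $\chi(e)>0$.

**The switch.** We have $\|u+v\|+\|u-v\|\ge f(u+v)+f(u-v)=2$. Equality would make $f$ equal to the norm near $u$, contradicting Lemma 1(c). So we can choose $r\in(0,1)$ with
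$$2r<\|u-v\|\qquad\text{and}\qquad 2(1-r)<\|u+v\| .$$
The switch has two discs $b=(u+v)/2$ and $a=-b$ of radius $1-r$. It also has two discs $I^\pm=\pm(u-v)/2$ of radius $r$, called **stations**. Its contact graph is the cycle $a,I^+,b,I^-$. Going from $a$ to $b$ takes the steps $u,v$ through $I^+$, or the steps $v,u$ through $I^-$.

**Lemma 2.** *For large $X$, there is a polygonal arc from $b$ to $Xe/2$ whose steps are positive multiples of $u$ or $v$, which meets the four discs only in a radius of $b$ and has no corner in them. Moreover, the ray $\{I^++\theta z:\theta\ge0\}$ misses this arc, its reflection in the origin, and the discs $a,b,I^-$.*

*Proof.* Consider the open convex set
$$\mathcal W=\{s:\ f(s-b)>1-r,\ \ g(s-b)>r-1\}.$$
We have $f(s-b)\le1-r$ on the disc $b$, $f(s-b)<1-r$ on the discs $a$ and $I^-$, and $g(s-b)\le r-1$ on the disc $I^+$. So $\mathcal W$ misses all four discs.

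Since $g(u)>-1$, the radius from $b$ to $b+(1-r)u$ meets no other disc, and a slight prolongation ends at a point $b'\in\mathcal W$. For large $X$, the point $Xe/2$ lies in $\mathcal W$ by Lemma 1(b). The vector $Xe/2-b'$ is then a positive combination of $u$ and $v$ by Lemma 1(a). A sufficiently fine staircase along the segment from $b'$ to $Xe/2$ stays in $\mathcal W$ and completes the arc.

The form $\chi$ increases strictly along the arc, starting from $\chi(b)=1$, so the arc and its reflection miss the axis. As $f(z)>0>g(z)$, a point $s$ of the ray has $f(s-a)\ge1$ and $g(b-s)\ge1$. It also has $\|s-I^-\|\ge\|u-v\|>r$. $\square$

This arc and its reflection are the two leads of the switch. We fix $X$ so large that the four discs also lie in the interior of the **band** $|\chi|\le\chi(Xe/2)$. The leads reach the boundary of the band only at their junctions $\pm Xe/2$. We then fix $Y$ so large that the switch and its leads lie strictly between the horizontal lines through $\pm Yz/2$.

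**Coordinates near a station.** Let $\lambda$ be the right derivative of $\beta\mapsto\|z+\beta e\|$ at $0$, and let $w$ be the unit vector in the direction $e-\lambda z$. Then $\|z+\beta w\|=1+o(\beta)$ as $\beta\downarrow0$. By convexity $\|z+\beta w\|\ge1$ for all $\beta$. Together with $\|\alpha z+\beta w\|\ge|\beta|-|\alpha|$, this gives
$$\|\alpha z+\beta w\|\ge\max(|\alpha|,\ |\beta|/2).\tag{3}$$

Write $I=I^+$ and $[\alpha,\beta]=I+\alpha z+\beta w$. Note that $e$ has a positive $w$-coordinate. Let $\rho>0$ be small. For $0\le\beta\le6\rho$, let $\psi(\beta)$ be the largest $\alpha$ with $\|\alpha z+\beta w\|=r+\rho$. This function is continuous. Since $\|(r+\frac45\rho)z+\beta w\|=r+\frac45\rho+o(\rho)$, we have
$$r+\tfrac45\rho<\psi(\beta)\le r+\rho.\tag{4}$$

**The ladder.** Put $\psi_0=\psi(6\rho)$. For an odd integer $M\ge3$, the ladder has the discs of radius $\rho$
$$c_i=[\,r+(2i-1)\rho,\ 0\,],\qquad d_i=[\,\psi_0+2(i-1)\rho,\ 6\rho\,]\qquad(1\le i\le M).$$
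It links $I$ to a station $J=[L,6\rho]$, where $L=r+\psi_0+(2M-1)\rho$. The half-turn about $o=[L/2,3\rho]$ exchanges $I$ with $J$, and $c_i$ with $d_{M+1-i}$.

The **rungs** are the segments $c_id_{i+1}$ for $i<M$ (Fig. 1). The right lead is
$$d_1\ \to\ [\psi_0,9\rho]\ \to\ [L/2,9\rho]\ \to\ o+Xe/2 .$$
The left lead is its image under the half-turn, and starts at $c_M$.

```
      c1 -- c2 -- c3 -- c4 -- c5
     /   ~     ~     ~     ~    \
    I     ~     ~     ~     ~    J
     \     ~     ~     ~     ~  /
      d1 -- d2 -- d3 -- d4 -- d5
```
*Fig. 1. Contacts and rungs (~) of a ladder with $M=5$. The leads start at $d_1$ and $c_5$.*

The station $J$ will be the lower station of the next switch, whose centre is $Z=(J-I)+(u-v)$. Thus $o=Z/2$. We choose $M$ as a function of $\rho$ so that $Z=Yz+O(\rho)$. In particular $L/2>r+\rho$ for small $\rho$.

**The cap.** The cap has two discs of radius $\rho$, namely $c=[r+\rho,0]$ and $d=[\psi(\beta_0),\beta_0]$. We choose $\beta_0$ so that $\|d-c\|=2\rho$. This is possible because the distance is $0$ at $\beta_0=0$ and at least $3\rho$ at $\beta_0=6\rho$. By (4), $\beta_0\ge\rho$. The discs $I,c,d$ touch pairwise.

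The right lead goes from $d$ to $d+3(d-c)$, then parallel to $z$ until $\alpha=L/2$, then straight to $o+Xe/2$. The left lead goes from $c$ to $c-3(d-c)$ and continues in the same way to $o-Xe/2$.

**Lemma 3.** *Let $\rho$ be small. A ladder and its stations form a packing whose contact graph consists of the paths $I,c_1,\dots,c_M,J$ and $I,d_1,\dots,d_M,J$. Within a ladder or a cap, the rungs and leads are simple and pairwise disjoint, and they meet the discs of radius $\rho$ only in their end radii. The rungs and the first two segments of each lead miss the stations of the gadget.*

*Proof.* By the definition of $\psi$, the discs $c_1,d_1$ touch $I$ and the later ones are disjoint from it. The half-turn gives the same at $J$. By (3), $\|c_i-d_j\|\ge3\rho$. This determines the contact graph.

The rungs are parallel to $w+\kappa z$, where $|\kappa|\le1/3$ by (4). Suppose that a point $c_i+\beta(w+\kappa z)$ lies in the disc $c_j$ with $j\ne i$. Then $|\beta|\le2\rho$ by (3). Its $\alpha$-coordinate therefore differs from that of $c_j$ by at least $2\rho-2\rho/3>\rho$, contradicting (3). The discs $d_j$ are treated symmetrically.

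The first segment of the right lead has $\alpha=\psi_0$ and $\beta\ge6\rho$. By (3) it misses the rungs and all discs of radius $\rho$ other than $d_1$. The rest of that lead has $\beta\ge9\rho$ and misses them all. The left lead is symmetric and has $\beta\le0$.

In the cap, the first segment of each lead lies on the line $cd$ and points away from the other disc. The remaining segments have $\beta\ge\beta_0+3\rho$ on the right and $\beta\le-3\rho$ on the left. They miss both discs by (3).

Finally, by (4), the rungs and the first two segments of all leads have $r<\alpha<L-r$. So they miss $I$ and $J$. $\square$

### 2.3 Assembly.

Let $K,m\ge1$ and write $o(j,t)=jZ+tXe$. For $1\le t\le m$, **column** $t$ consists of:

- switches centred at $o(1,t),\dots,o(K,t)$;
- a ladder between any two consecutive switches;
- a cap on the highest station;
- a cap on the lowest station, obtained from the first cap by the half-turn about $o(\frac{K+1}2,t)$.

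The whole column is invariant under this half-turn. It has one gadget at each **level** $j\in\{\frac12,1,\frac32,\dots,K+\frac12\}$, with junctions $o(j,t\pm\frac12)$. Leads of neighbouring columns join to form wires.

A **frame** connects the remaining leads. For $j=1,\dots,K$, it has a segment from $o(j-\frac12,m+\frac12)$ to $o(j,m+\frac12)$ and a segment from $o(j,\frac12)$ to $o(j+\frac12,\frac12)$. It also has the arc
$$o(K+\tfrac12,m+\tfrac12)\to o(K+1,m+\tfrac12)\to o(K+1,0)\to o(\tfrac12,0)\to o(\tfrac12,\tfrac12).$$
The frame thus joins the levels into one closed serpentine. We declare every point $o(j,t)$ of a wire with $j,t\in\frac12\mathbb Z$ to be a corner. Up to translation by the lattice $\mathbb ZZ+\mathbb ZXe$, all discs and segments then come from a finite list independent of $K$ and $m$.

**Lemma 4.** *For a sufficiently small constant $\rho$, this construction is a plan for all $K$ and $m$.*

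*Proof.* Let $\rho\to0$, so that $Z\to Yz$. The last segments of the leads of ladders and caps tend to horizontal segments at the half-integer levels. These miss all switches, by the choice of $Y$.

The rest of a ladder or cap tends to a piece of the axis of its column. By Lemma 2 and the choice of $X$ and $Y$, this piece has positive distance from the frame and from all other gadgets, except for the adjacent stations. Those stations are covered by Lemma 3.

In the limit, different columns lie in bands with disjoint interiors and reach the band boundaries only at junctions. The frame runs along the outer band boundaries, above the top level, and outside the bands. So the only remaining intersections are between two segments that leave a common corner in different directions. These still meet only at that corner when $\rho$ is small.

By periodicity, only finitely many relative positions of gadgets and frame segments need to be considered. One value of $\rho$ therefore works for all $K$ and $m$. $\square$

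**Lemma 5.** *The plan can be extended to a packing of $N=\Theta(Km)$ discs with the following properties.*

*(a) Its contact graph $G$ is that of the plan, with each wire added as a path having at least one inner vertex. The centres of this path follow the wire and include its corners.*

*(b) Every centre has the form $jZ+tXe+s$ with integers $0\le j\le K+1$ and $0\le t\le m+1$. The offset $s$ and the radius come from a fixed finite list.*

*(c) Any two disjoint discs satisfy $\|s-s'\|\ge r_s+r_{s'}+\Omega(1)$.*

*Proof.* Put a disc of small radius $\varepsilon$ at every corner. Each segment now joins the centres of two disjoint discs. Call the closure of its part outside these two discs its *exposed part*. For small $\varepsilon$, exposed parts are pairwise disjoint and meet no further disc.

Cut each exposed part into $Q$ equal pieces, and add the discs having these pieces as diameters. Along one segment, consecutive discs touch and the others are disjoint, since their centres are collinear. For large $Q$ no other intersections arise. By periodicity, $\varepsilon$ and $Q$ can be taken constant. This gives (a) and (b), and (b) implies (c). $\square$

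### 2.4 States.

A column is in **state** $+1$ if each of its switches is traversed through its upper station. It is in state $-1$ if each is traversed through its lower station.

**Lemma 6.** *For every $\sigma\in\{\pm1\}^m$, the graph $G$ has exactly one Hamiltonian cycle $\mathcal C_\sigma$ in which column $t$ has state $\sigma_t$ for all $t$. It has no other Hamiltonian cycles. The half-turn of a column exchanges the sets of non-wire edges used in its two states.*

*Proof.* A Hamiltonian cycle contains all wires, since their inner vertices have degree two. Every disc of the plan other than a station is the end of exactly one wire, so it uses exactly one further edge.

Two consecutive stations of a column are joined by two paths through a switch or ladder, each with an odd number of inner vertices. Along such a path, used and unused edges alternate, so exactly one of its two end edges is used. A cap uses either the edge $cd$ or both edges to its station.

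Suppose that the bottom cap visits its station. Then both paths above that station use their upper end edge, which saturates the next station, and this continues to the top. This is state $+1$. Otherwise both paths must use their lower end edge, and this also continues to the top. This is state $-1$. In both cases all edges of the column are determined, and the two edge sets are exchanged by the half-turn.

Conversely, in either state each gadget is crossed by a single path between its junctions. This is clear for switches and caps. For a ladder, writing $\sim$ for a rung, the two paths are
$$d_1,I,c_1\sim d_2,d_3\sim c_2,c_3\sim\cdots\sim c_{M-1},c_M$$
and
$$d_1,d_2\sim c_1,c_2\sim\cdots\sim d_M,J,c_M .$$
The frame joins the levels into a single cycle. $\square$

## 3 A lower bound for the TSP on $h$ lines

The reduction has three steps.

1. We choose a hard problem about sign vectors (Lemma 7).
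2. We let some centres slide horizontally, so that the length of $\mathcal C_\sigma$ tells whether $\sigma$ is a solution (Lemma 8).
3. We simulate each sliding centre by points on two lines (Lemmas 9 and 10).

### 3.1 Block systems.

A **block system** is a matrix $A\in\{-1,0,1\}^{K\times m}$ with $A_{K+1-j,t}=-A_{j,t}$, together with a partition of each row into intervals called blocks. For a block $B$ of row $j$, put $S_B(\sigma)=\sum_{t\in B}A_{j,t}\sigma_t$. A **solution** is a vector $\sigma\in\{\pm1\}^m$ with $S_B(\sigma)=0$ for all $B$. Since the columns of $A$ sum to zero, every $\sigma$ satisfies
$$\sum_B S_B(\sigma)=0.\tag{5}$$

We start from a constraint satisfaction problem (CSP) over $\{0,\dots,D-1\}$, given as a sequence of nonempty tables of allowed tuples. A variable is *active* from the first to the last constraint containing it. The **width** is the largest number of variables active at one constraint. The **size** is $D$ plus the total size of the tables. The following encoding by indicator variables is routine.

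**Lemma 7.** *A CSP of width $k$ can be transformed, in time polynomial in its size, into an equivalent block system with $K=4k+8$ rows.*

*Proof.* Assume $D\ge3$. For each constraint in order, and each tuple $\theta$ of its table, append $2D$ columns with unknowns $\pi_\theta^1,\omega_\theta^1,\dots,\pi_\theta^D,\omega_\theta^D$. Impose the following equations.

1. $\pi_\theta^i=\pi_\theta^{i+1}$, and each $\omega$-unknown equals the next one in the whole sequence.
2. For each constraint $C$ with first tuple $\theta_0$: $\ \sum_{\theta\in C}(\pi_\theta^1+\omega_\theta^1)=\omega_{\theta_0}^2+\omega_{\theta_0}^3$.
3. For each variable $y$ and any two successive constraints $C,C'$ containing it:
$$\sum_{\theta\in C}\sum_{i=1}^{\theta(y)}(\pi_\theta^i+\omega_\theta^i)=\sum_{\theta\in C'}\sum_{i=1}^{\theta(y)}(\pi_\theta^i+\omega_\theta^i).$$

These equations are homogeneous with coefficients in $\{-1,0,1\}$. After a global change of sign, all $\omega$-unknowns equal $1$. Equation 2 then selects exactly one tuple of $C$, the one with $\pi_\theta^1=1$. Equation 3 says that the selected tuples agree on $y$.

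Give each nonempty equation the interval of columns from its first to its last unknown. A column lies in at most $3+1+2k$ of these intervals. So they can be placed greedily, without overlap, in $2k+4$ rows. Fill the gaps with zero blocks, and append the negated rows in reverse order. $\square$

### 3.2 Windows.

Fix a block system and take the packing of Lemma 5. By appending zero columns we may assume that $N$ exceeds any given constant. Put
$$W=N^{-2},\qquad\eta=N^{-4},\qquad H=N^{-11},\qquad\delta=H^2 .$$

For an integer level $j$, **track** $j$ consists of the discs of the switches of that level and of their leads, junctions included. For every block $\{t_1,\dots,t_2\}$ of row $j$, we **pin** the junctions $o(j,t_1-\frac12)$ and $o(j,t_2+\frac12)$.

Every disc receives a **site**. The site of an unpinned disc $s$ of a track is the segment $\{s+\tau e:|\tau|\le W\}$, called a **window**. For the two stations of the switch at $o(j,t)$, we translate the window by $(0,A_{j,t}\eta)$. The site of any other disc is its centre.

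Let $\Lambda(\sigma)$ be the minimum length of a closed polygon with one vertex in each site, taken in the order of $\mathcal C_\sigma$.

**Lemma 8.** *There are a constant $\gamma_1>0$ and a number $\Lambda_0=2\sum_s r_s+O(NW)$ such that $\Lambda(\sigma)=\Lambda_0$ if $\sigma$ is a solution, and $\Lambda(\sigma)\ge\Lambda_0+\gamma_1N^{-9}$ otherwise.*

*Proof.* The cycle $\mathcal C_\sigma$ contains one path for each block, running between its two pinned junctions. These paths and the rest of the cycle share no movable vertex, so they can be minimized separately.

The rest consists of wires, whose vertices are fixed, and of the non-wire edges of ladders and caps. Since $A_{K+1-j,t}=-A_{j,t}$, the half-turn of a column maps the windows of its stations onto each other. It is an isometry, and it exchanges the two states by Lemma 6. So the minimum length $R$ of the rest does not depend on $\sigma$.

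Now follow the path of a block $B$ of row $j$ from left to right. The steps between its original centres are positive multiples of $u$ or $v$. Let $\ell_B$ be their total length, which does not depend on $\sigma$. Define vectors $E_1,E_2,\dots$ to be these steps, except that the two steps at the visited station of column $t$ are replaced by
$$u+A_{j,t}\sigma_t\eta\,U\qquad\text{and}\qquad v+A_{j,t}\sigma_t\eta\,V .$$

Raising an upper station increases the vertical extent of both steps, and raising a lower station decreases it. So, in either state, the vertical component of $E_i$ is the height difference of the corresponding sites. Any choice of points in the sites therefore gives steps $E_i+\tau_ie$ with $|\tau_i|=O(W)$. The ends of the path are pinned, so (2) yields
$$\sum_i\tau_i=-\Delta\,\eta\,S_B(\sigma).$$

Each $E_i$ is a positive multiple of $u$ or $v$ of length $\Theta(1)$. By Lemma 1(c) and the Cauchy–Schwarz inequality, the length of the path is at least
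$$\sum_i\bigl(\|E_i\|+p\tau_i+\Omega(\tau_i^2)\bigr)\ \ge\ \ell_B+\bigl(\|U\|+\|V\|-p\Delta\bigr)\eta\,S_B(\sigma)+\gamma_1\frac{\eta^2}{N}S_B(\sigma)^2 .$$
When we sum over all blocks, the linear terms cancel by (5). With $\Lambda_0=R+\sum_B\ell_B$ we obtain
$$\Lambda(\sigma)\ge\Lambda_0+\gamma_1N^{-9}\sum_BS_B(\sigma)^2 .$$

If $S_B(\sigma)=0$, take all $\tau_i=0$. The resulting path has length $\ell_B$ and ends at the right-hand junction. Its vertices have the correct heights, and their horizontal displacement is $O(m\eta)\le W$, so they lie in the windows. Hence $\Lambda(\sigma)=\Lambda_0$ for a solution.

Finally, a Hamiltonian cycle of $G$ through the original centres has length $2\sum_sr_s$, and every site lies within $O(W)$ of its centre. This gives the estimate of $\Lambda_0$. $\square$

### 3.3 Points.

Let $\nu$ be a unit vector parallel to a supporting line of the unit ball at $e$. As in (3),
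$$\|\alpha e+\beta\nu\|\ge\max(|\alpha|,\ |\beta|/2).\tag{6}$$
Replace the window with midpoint $s$ by the **cluster**
$$\{\,s+i\delta e+i'H\nu:\ i\in\mathbb Z,\ |i|\le W/\delta,\ i'\in\{0,1\}\,\}.$$
It consists of two horizontal rows of points. We call $i\delta$ the *position* of a point. A site that is a single point is its own cluster. The instance $P$ is the union of all clusters, so $N^{20}\le n=O(N^{21})$.

**Lemma 9.** *A Hamiltonian path of the cluster of a window, with ends at positions $\xi$ and $\xi'$, has length at least $4W+|\xi-\xi'|-H$.*

*Proof.* Call the difference of positions along an edge, in absolute value, its *extent*. By (6), each edge is at least as long as its extent.

Consider the $2W/\delta$ gaps between consecutive positions. A gap between $\xi$ and $\xi'$ is crossed an odd number of times, and any other gap at least twice. If exactly $n_1$ gaps are crossed once, the extents therefore sum to at least $4W+|\xi-\xi'|-2n_1\delta$.

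The points between two successive once-crossed gaps form a subpath. This subpath contains an edge joining the two rows, which has length at least $H/2$ by (6). If the two gaps are at most $H/4$ apart, this edge exceeds its extent by at least $H/4\ge2\delta$. At most $8W/H$ successive pairs are further apart. The uncompensated loss is thus at most $2\delta(1+8W/H)\le H$. $\square$

Let $N'$ be the number of windows and put $T=\Lambda_0+4WN'$.

**Lemma 10.** *If the block system has a solution, then $P$ has a tour of length at most $T+2N^{-10}$. Conversely, a tour of length at most $T+\frac12\gamma_1N^{-9}$ visits the clusters one after another in the order $\mathcal C_\sigma$, for some solution $\sigma$.*

*Proof.* Given a solution, take a polygon of length $\Lambda_0$. At each window, go once around the parallelogram spanned by its cluster, at cost $4W+2H$. Shortcutting gives the required tour.

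Conversely, a tour as in the statement has length at most $2\sum_sr_s+O(1/N)$. Every cluster lies within some distance $W'=O(W)$ of the centre of its disc. An edge between the clusters of $s$ and $s'$ thus has length at least $(r_s-W')+(r_{s'}-W')$. By Lemma 5(c), we may add $\Omega(1)$ to this bound if the discs do not touch.

At least two edges leave each cluster, which already accounts for a length of $2\sum_sr_s-O(1/N)$. A further edge at some cluster, or an edge between disjoint discs, would add $\Omega(1)$. So the tour visits each cluster in one piece and follows a Hamiltonian cycle of $G$. By Lemma 6 this cycle is some $\mathcal C_\sigma$.

In the cluster of each window, replace the subpath by a path from its first point to the window and on to its last point. This can be done with length at most $|\xi-\xi'|+2H$, which saves at least $4W-3H$ by Lemma 9. Therefore
$$\Lambda(\sigma)\le\Lambda_0+\tfrac12\gamma_1N^{-9}+3N^{-10}<\Lambda_0+\gamma_1N^{-9},$$
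and $\sigma$ is a solution by Lemma 8. $\square$

### 3.4 Complexity analysis.

We use one known hardness result. List Coloring parameterized by pathwidth is XNLP-complete, and hence W[$t$]-hard for every $t$ [2]. Below, $F$ and $F'$ denote computable functions.

**Theorem 1.** *Fix a norm on the plane and consider the TSP for $n$ rational points on at most $h$ horizontal lines. If the norm is aligned, the algorithm of [3] solves it with $O(nh7^h)$ arithmetic operations after sorting. If the norm is not aligned, the following hold.*

*(a) No algorithm finds a tour within a factor $1+1/n$ of optimal in time $F(h)\,n^{O(1)}$, unless FPT = W[$t$] for all $t$.*

*(b) No algorithm finds such a tour in time $F(h)\,n^{o(h)}$, unless the pw-SETH fails and $k$-Clique can be solved in time $F'(k)\,n^{o(k)}$ on $n$-vertex graphs.*

*(c) If the unit ball is a semialgebraic set defined over $\mathbb Q$, deciding whether there is a tour of at most a given length is W[$t$]-hard for every $t$, with parameter $h$.*

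*Proof.* The aligned case follows by a change of coordinates. Assume that the norm is not aligned, and build $P$ from a CSP of width $k$ and size $S$. Then $N$ and $n$ are polynomial in $S$.

*Lines and rounding.* By Lemma 5(b), every point of $P$ has the form
$$jZ+tXe+s+(0,i''\eta)+i\delta e+i'H\nu,\qquad i'\in\{0,1\},\ \ i''\in\{-1,0,1\}.$$
Its height depends only on $(j,s,i',i'')$. So $P$ lies on $h=O(K)=O(k)$ horizontal lines.

Round the finitely many real constants in $Z$, $X$, $\nu$ and the offsets $s$ to multiples of $N^{-34}$. The points become rational and still lie on $O(k)$ lines. Each moves by $O(N^{-33})$, so the length of any tour changes by $O(N^{-12})$.

If the CSP is satisfiable, the optimum is $O(N)$, and a factor $1+1/n$ adds only $O(N^{-19})$. Both errors are negligible in Lemma 10. So any tour within that factor of optimal reveals a solution of the block system.

*Arbitrary norms.* The real constants need not be computable, but their rounded values have $O(\log N)$ bits in total. As in Karp and Lipton [9], we try all $N^{O(1)}$ possibilities. For each, we run the TSP algorithm, read off a sign vector if the tour defines one, and test it against the block system. We accept if one of these tests succeeds.

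A TSP algorithm as in (a) therefore solves the CSP in time $F'(k)\,S^{O(1)}$. One as in (b) solves it in time $F'(k)\,S^{o(k)}$.

*Proof of (a).* Take a List Coloring instance with a path decomposition of width $k-1$. Write one constraint per vertex and per edge, and order the constraints by a bag containing their variables. This is a CSP of polynomial size and width at most $k$.

*Proof of (b).* The problem $k$-Clique is a CSP with $k$ variables and polynomial size, which gives the claim about cliques.

Now take a 3-CNF formula $\Phi$ with a path decomposition of width $\mathrm{pw}$. Assign its variables to $\mathrm{pw}+1$ registers, so that variables sharing a bag get different registers. Split the registers evenly into $k$ groups. For each bag and group, create a CSP variable holding the contents of that group.

Each clause lies in some bag and gives a constraint on at most three CSP variables. Agreement between two consecutive bags is expressed by $k$ binary constraints. Ordered along the decomposition, these constraints form a CSP of width at most $2k$ and size $2^{O(\mathrm{pw}/k)}|\Phi|^{O(1)}$. For a sufficiently large constant $k$, it would be solved in time $2^{\mathrm{pw}/2}|\Phi|^{O(1)}$, contradicting the pw-SETH.

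*Proof of (c).* Each real constant of the construction is chosen from a nonempty set that is first-order definable from the norm and the earlier constants. By Tarski's transfer principle, all of them can be taken algebraic. They can then be rounded in polynomial time.

The number $\Lambda_0$ is a sum of $O(N)$ terms. Each is a distance, or the minimum over a window of a sum of two distances. So $T$ can be computed within $N^{-11}$ in polynomial time by sampling. A rational threshold within $N^{-10}$ of $T+N^{-19/2}$ separates the two cases of Lemma 10. This is a parameterized many-one reduction from List Coloring. $\square$

**Corollary 1.** *For every fixed rational $\lambda\ne0$, the rectilinear TSP on $h$ lines of slope $\lambda$ is W[$t$]-hard for all $t$, with parameter $h$. Under the pw-SETH it cannot be solved in time $F(h)\,n^{o(h)}$.*

*Proof.* The map $(x,y)\mapsto(x,y-\lambda x)$ makes the lines horizontal and turns $l_1$ into $|x|+|y+\lambda x|$. The unit ball of this norm is a rational parallelogram. One diagonal is vertical and the other has slope $-\lambda$, so the norm is not aligned. $\square$

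## 4 Comparison with the known algorithms

Table 1 summarizes the situation for the rectilinear metric. The maximum norm with horizontal lines is the case of slope $1$.

| Direction of the lines | Algorithm | Lower bound proved here |
|---|---|---|
| Parallel to an axis | $O(nh7^h)$ [3] | – |
| Fixed rational slope $\lambda\ne0$ | $O(n^h)$ for fixed $h$ [14] | W[$t$]-hard for all $t$; no $F(h)\,n^{o(h)}$ under the pw-SETH |

*Table 1. The rectilinear TSP on $h$ parallel lines.*

The two algorithms differ in what they remember. A state of [3] records parities and connected components along a frontier of the Hanan grid, which takes $O(1)$ bits per line. A state of [14] records a position on each line, which takes about $\log n$ bits per line.

In our instances these positions carry essential information. On the polygon built from a solution in Lemma 8, the horizontal displacement at a junction is $\Delta\eta$ times a partial sum of the current equation. For an aligned norm, the constant $\Delta$ in (2) would be zero and this information would disappear.

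## 5 Concluding remarks.

Unless FPT = W[$t$] for all $t$, the number of horizontal lines gives a fixed-parameter algorithm for the planar TSP exactly when the norm is aligned. Under this assumption, the setting of Cambazard and Catusse is the only tractable one, up to a change of coordinates.

Our reduction spends a norm-dependent number of lines on each counter, so it does not determine the constant factor in the exponent of $n$. It also says nothing about the best base of the exponential in the aligned case. A natural next question is whether the rectilinear Steiner tree problem remains fixed-parameter tractable on slanted lines.
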